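# Confidence intervals from regularized pseudoinverses under arbitrary serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wide macroeconomic data sets contain persistent series, and little is usually known about the dependence in the regression errors. This paper constructs confidence intervals for all coefficients of a sparse regression without any moment, mixing or stationarity condition on the regressors or the errors. The regressors follow the elliptical model of Boot and Nibbering (2017), with an unknown covariance matrix whose inverse need not be sparse. We replace their diagonal scaling of the pseudoinverse, which can fail under correlation, by a scaling computed from the row space of the data. The resulting estimator is approximately normal conditionally on the entire error vector. When the number of variables is sufficiently large, ridge regularization attains the minimax width for a broad class of temporal covariances. With $p$ random walk regressors, $s$ nonzero coefficients and $n$ observations, this width is of order $\sqrt{s\log p}/n$ instead of $1/\sqrt n$.

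**Keywords:** high-dimensional regression, confidence intervals, pseudoinverse, serial dependence, unit roots

**JEL codes:** C12, C13, C22

## 1 Introduction

Macroeconomic panels often hold more series than time periods, and these periods are far from independent. Many series are highly persistent, volatility comes in bursts, and errors can contain trends and breaks. Confidence intervals for such data have to cope with a singular covariance matrix and with dependence of unknown form.

Boot and Nibbering (2017), henceforth BN, treat the first problem with a diagonally scaled pseudoinverse and a lasso bias correction. Their Theorem 1 states approximate normality of all coefficients under two conditions. The sparsity is $s=o(\sqrt n/\log p)$, and $X=Z\Sigma^{1/2}$ with $\Sigma$ well conditioned and $Z$ spherically symmetric. Sphericity allows arbitrarily strong dependence between rows. Their proof, however, uses i.i.d. errors and the concentration of $ZZ'/p$ around the identity, and it gives widths of order $n^{-1/2}$.

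This paper keeps the two conditions and drops the two further requirements. The idea is that the row space of $X$ is unaffected by the serial dependence, while $XX'$ reveals that dependence. We use the first to remove the bias and the second to weight the observations.

Earlier work falls into three groups. The first assumes independent observations. Zhang and Zhang (2014) and van de Geer et al. (2014) introduced the debiased lasso, and Javanmard and Montanari (2014) showed that $\Sigma^{-1}$ need not be sparse. Voltarelli and Oliveira (2026) weaken the tail conditions. Cai and Guo (2017) show that the order $\sqrt n/\log p$ cannot be exceeded at root-$n$ width when $\Sigma$ is unknown and $p$ is large.

The second group treats time series. Chernozhukov et al. (2021) and Adamek et al. (2023) obtain root-$n$ intervals under weak dependence, moment conditions and sparse auxiliary regressions. Gao et al. (2024) allow unit roots and obtain faster rates, under moment and dependence conditions on the innovations. Lahiry and Tieplova (2026) study designs in which blocks of regressors have their own temporal covariance.

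The third group, the closest in its model, uses rotational invariance. The basic setting of Li and Sur (2026) is the case $\Sigma=I$ of ours, with independent errors and $p$ proportional to $n$. They do not need sparsity.

We make three contributions. First, we prove approximate normality for every coefficient with no restriction on $ZZ'$ beyond full rank, and none on the errors beyond exogeneity and nondegeneracy. The standard error needs no kernel or bandwidth. To our knowledge, no earlier result allows both freedoms together with an unknown, nonsparse $\Sigma^{-1}$.

Second, we determine how far the pseudoinverse can be regularized. BN keep its effective dimension close to $n$. We show that it can be reduced to a large multiple of $s\log p$. If $d_1\ge\dots\ge d_n$ are the eigenvalues of the temporal covariance and the errors are white noise with variance $\sigma^2$, the width is then at most of order
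$$\sigma\Big(\sum_{i>s\log p}d_i\Big)^{-1/2},$$
provided the $d_i$ satisfy a doubling condition. We prove a matching lower bound, which holds even if both covariance matrices are known.

Third, we show that the estimator of BN has to be changed. Their Theorem 1 fails as stated when two regressors are correlated.

The results have limits. As in BN, all regressors share one temporal structure and are strictly exogenous, which Gao et al. (2024) do not require. Normality holds for every $p>n$, but exact studentization under unrestricted errors needs $p/n\to\infty$. The regularized version needs $s\log p=o(p/n)$, which is automatic if $p\ge n^{3/2}$. The paper is theoretical and reports no simulations.

Section 2 defines the estimator, Section 3 states its properties, and Section 4 concludes. The appendices contain the proofs.

## 2 Methods

The estimator combines a ridge pseudoinverse, a scaling matrix and a bias correction. We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the $j$th unit vector, and $\preceq$ for the positive semidefinite order.

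### 2.1 General framework

The data satisfy
$$y=X\beta+\varepsilon,\tag{1}$$
where $X$ is $n\times p$ and $p>n$. For a $p\times n$ matrix $M$ and an initial estimate $b$,
$$b+M(y-Xb)=\beta+M\varepsilon+(I-MX)(b-\beta).\tag{2}$$
BN take $M$ to be a pseudoinverse of $X$ premultiplied by a diagonal matrix.

#### 2.1.1 Ridge pseudoinverse

Fix an integer $1\le k\le n$, the effective dimension. Define
$$W=(XX'/p+\gamma I_n)^{-1},\qquad\text{where }\gamma\ge0\text{ solves }\operatorname{tr}(XX'W)/p=k.\tag{3}$$
Then $X'W/p$ is a ridge pseudoinverse. For $k=n$ it is the Moore-Penrose pseudoinverse.

#### 2.1.2 Scaling by the row space

Let $G=\frac pnX'(XX')^{-1}X$. For each $j$, let $\theta_j$ be the vector in the row space of $X$ that solves
$$\min_\theta\ \theta'G\theta\quad\text{subject to}\quad\|G\theta-e_j\|_\infty\le c_0\sqrt{\log p/n}.\tag{4}$$
This is the program of Javanmard and Montanari (2014), with $G$ in place of the sample covariance matrix. Let $\Theta$ have rows $\theta_j'$, and set
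$$M=\Theta X'W/k,\qquad \Omega=\Theta G\Theta'.$$
The rows of $M$ are denoted by $m_j'$. Note that $\Theta$ does not depend on $k$.

#### 2.1.3 Bias correction

Let $\hat b_\lambda$ minimize
$$\frac1{2k}(y-Xb)'W(y-Xb)+\lambda\|b\|_1.\tag{5}$$
Spectral weights of this kind appear in Jia and Rohe (2015), Chernozhukov et al. (2017) and Guo et al. (2022).

For a given $j$, let $\hat b_\lambda(a)$ minimize (5) subject to $b_j=a$, and put
$$\Psi_j(a)=a+m_j'\big(y-X\hat b_\lambda(a)\big).$$
The estimator $\hat\beta^c_j$ results from applying $\Psi_j$ a total of $\lceil\log n\rceil$ times, starting from $(\hat b_\lambda)_j$. The first application is the correction (2). Holding one coefficient fixed follows the leave-one-out arguments of Javanmard and Montanari (2018) and Celentano et al. (2023).

### 2.2 Estimation of the noise level

We measure the noise by the root mean square of the $p$ lasso scores,
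$$\hat\tau(\lambda)=\frac{\|X'W(y-X\hat b_\lambda)\|}{k\sqrt p}.$$
In the spirit of Sun and Zhang (2012), we use the penalty $\hat\lambda$ defined as the largest $\lambda\in\{2^i:i\in\mathbb Z\}$ with $\lambda\le c_1\sqrt{\log p}\,\hat\tau(\lambda)$. Let $\hat\tau=\hat\tau(\hat\lambda)$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. The confidence interval is
$$\hat\beta^c_j\pm z_{\alpha/2}\,\hat\tau\sqrt{\Omega_{jj}}.\tag{6}$$
If (4) is infeasible we set $\theta_j=0$, and if $\hat\lambda$ does not exist we set $\hat\lambda=\hat\tau=1$.

## 3 Theoretical results

Section 3.1 lists the assumptions and Section 3.2 gives the main result, Theorem 1. Section 3.3 explains why the bias is small. Section 3.4 shows that regularization yields the optimal width.

### 3.1 Assumptions

**Assumption 1** *We have $X=Z\Sigma^{1/2}$, where $\Sigma$ is nonrandom with condition number at most $\kappa$. For every orthogonal $p\times p$ matrix $Q$, the pair $(ZQ,\varepsilon)$ has the same distribution as $(Z,\varepsilon)$. Almost surely, $Z$ has rank $n$ and $\varepsilon\ne0$.*

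We normalize $\operatorname{tr}\Sigma=p$, so the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

The assumption holds if $Z$ is spherical in the sense of BN and independent of $\varepsilon$. More concretely, let $Z=A\Xi$, where $\Xi$ has independent standard normal entries and is independent of $(A,\varepsilon)$, and $A$ is any invertible random matrix. This covers unit roots, long memory, explosive roots and common stochastic volatility. The errors may be deterministic, integrated or without a mean.

**Assumption 2** *The vector $\beta$ has at most $s$ nonzero entries, where $1\le s=o(\sqrt n/\log p)$.*

This is the sparsity condition of BN. The tuning constants $c_0,c_1$ are fixed and exceed a threshold that depends only on $\kappa$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\kappa,c_0,c_1)$.

### 3.2 Distribution of the estimator

Let $H=ZZ'/p$, let $\gamma_0\ge0$ solve $\operatorname{tr}H(H+\gamma_0I)^{-1}=k$, and define
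$$\tau=\|H^{1/2}(H+\gamma_0I)^{-1}\varepsilon\|/k.$$
The normal vectors below are defined on an enlarged probability space.

**Theorem 1** *Suppose that Assumption 1 holds, $\beta$ is $s$-sparse with $s\ge1$, and $s\log p\le c\min(\sqrt n,\,k,\,p/n)$. Then*
$$\hat\beta^c-\beta=\hat\tau\,(N+\Delta),\qquad N\mid(\varepsilon,H,G)\sim\mathcal N(0,\Omega).$$
*For each $j$ and $1\le x\le\sqrt{2\log p}$, with probability at least $1-Ce^{-x^2}$ given $(\varepsilon,H)$,*
$$|\Delta_j|\le C\eta,\qquad\eta=\frac{s\log p}{\sqrt n}+\sqrt{\frac{ns\log p}{p}}+x\sqrt{\frac{s\log p}{k}},\tag{7}$$
*and in addition $1/C\le\Omega_{jj}\le C$ and $|\hat\tau/\tau-1|\le C\big(\sqrt{n/p}+\sqrt{s\log p/k}\big)$.*

The coverage of (6) therefore differs from $1-\alpha$ by at most $C(\eta+e^{-x^2})$, uniformly in $\beta$, $\Sigma$, $H$ and $\varepsilon$. If $p\ge n^{3/2}$ and $k\ge\sqrt n$, Assumptions 1 and 2 alone give asymptotically exact coverage. The choice $x=\sqrt{2\log p}$ bounds all $p$ remainders at once, with probability at least $1-C/p$.

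For the Moore-Penrose pseudoinverse, the condition on $p/n$ can be dropped.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and $k=n$. For all large $n$ and all $p>n$,*
$$\hat\beta^c-\beta=\tau(\tilde N+\tilde\Delta),\qquad\tilde N\mid(\varepsilon,H,G)\sim\mathcal N(0,\tilde\Omega),\qquad\tilde\Omega=\tfrac np\Theta G\Sigma^{-1}G\Theta'.$$

*(a) With probability at least $1-C/p$, we have $\|\tilde\Delta\|_\infty\le Cs\log p/\sqrt n$. On the same event, $\tilde\Omega_{jj}$ and the ratio $\tau^2\tilde\Omega_{jj}/(\hat\tau^2\Omega_{jj})$ lie in $[1/C,C]$ for all $j$, and the ratio is within $C(\sqrt{n/p}+\sqrt{s\log p/n})$ of one.*

*(b) Let the errors be i.i.d. and independent of $X$, with mean zero, variance $\sigma^2$ and bounded kurtosis. If $\|H^{-1}\|/\operatorname{tr}H^{-1}\to0$ in probability, then $\tau^2\tilde\Omega_{jj}/(\sigma^2m_j'm_j)\to1$ in probability for each $j$.*

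By (a), the interval (6) is asymptotically exact whenever $p/n\to\infty$. Part (b) recovers the variance formula of BN for every $p>n$. Its condition on $H$ is much weaker than the concentration that they use.

### 3.3 Accuracy of the approximate inverse

We first show that a diagonal scaling is not enough.

**Proposition 1** *Let $Z$ and $\varepsilon$ be independent with independent standard normal entries. Let $\Sigma=I+\frac12(e_1e_2'+e_2e_1')$ and $\beta=\sqrt{\log p/n}\,e_2$, with $p/n\to\infty$ and $\log p=o(\sqrt n)$. Let $M$ be the Moore-Penrose or any ridge pseudoinverse, with rows scaled so that $MX$ has unit diagonal. Then $(MX)_{12}\to1/2$ in probability. If $b$ in (2) minimizes $\|y-Xb\|^2/(2n)+\lambda\|b\|_1$ with $\lambda\ge4\sqrt{\log p/n}$, the interval for $\beta_1$ with half-width $z_{\alpha/2}\|m_1\|$ has coverage tending to zero.*

This example satisfies the assumptions of BN, so their Theorems 1 and 2 need a further restriction on $\Sigma$.

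For our $M$ and a lasso error $h$, the bias in (2) is
$$(e_j-X'm_j)'h=(e_j-G\theta_j)'h+\theta_j'(G-X'WX/k)h.$$
By (4) and Hölder's inequality, the first term is of order $\tau s\log p/\sqrt n$. It involves the full sample size, whatever the value of $k$. The second term vanishes for $k=n$. For smaller $k$, Hölder's inequality would require $k\gg s^2\log^2p$.

We avoid that loss by a symmetry. Given its row space, $X$ still contains a uniformly distributed rotation of $\mathbb R^n$. A suitable reflection of this rotation nearly reverses the sign of the second term and nearly preserves the restricted lasso. Concentration on the orthogonal group then shows that $k\gg s\log p$ suffices.

### 3.4 Optimal width by regularization

**Theorem 3** *If $\mathrm E[\varepsilon\varepsilon'\mid H]\preceq\sigma^2I$ and $k<n$, then*
$$\mathrm E[\tau^2\mid H]\le\frac{\sigma^2}{\sum_{i>k}\lambda_i(H)},$$
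*where $\lambda_1(H)\ge\dots\ge\lambda_n(H)$ are the eigenvalues of $H$.*

Thus at most the $k$ strongest temporal components are lost. To show that this loss is unavoidable, consider the model
$$Z=H_0^{1/2}\Xi,\qquad\varepsilon\sim\mathcal N(0,\sigma^2I),\tag{8}$$
with $\Xi$ standard normal and independent of $\varepsilon$. Let $H_0$ be nonrandom with eigenvalues $d_1\ge\dots\ge d_n>0$. Fix $\alpha\in(0,1/4)$. We say that an interval for $\beta_1$ *achieves width $\ell$* if, for every $s$-sparse $\beta$, it covers $\beta_1$ with probability at least $1-\alpha$ and has length at most $\ell$ with probability at least $1-\alpha$.

**Theorem 4** *In model (8), suppose that $d_i\le Dd_{2i}$ for all $i\le n/2$ and a fixed $D\ge1$. Let $s\ge2$ and $s\log p=o(\min(\sqrt n,p/n))$, and put*
$$\ell_n=\sigma\Big(\sum_{i>s\log p}d_i\Big)^{-1/2}.$$
*The following hold for all large $n$, with constants that may also depend on $\alpha$ and $D$.*

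*(a) The interval (6), with nominal level $1-\alpha/2$ and $k=\lceil C_\alpha s\log p\rceil$ for a suitable constant $C_\alpha$, achieves width $C\ell_n$ for every $\Sigma$ in Assumption 1.*

*(b) No interval achieves width $c\ell_n$, even if $H_0$, $\sigma$ and $\Sigma=I$ are known.*

For $d_i\asymp(n/i)^{2\delta}$, which is the spectral decay associated with integration of order $\delta$, the minimax width is as follows.

| Persistence | Order of $\ell_n/\sigma$ |
|---|---|
| $0\le\delta<1/2$ | $n^{-1/2}$ |
| $\delta=1/2$ | $(n\log n)^{-1/2}$ |
| $\delta>1/2$ | $(s\log p)^{\delta-1/2}\,n^{-\delta}$ |

Random walks have $(H_0)_{tu}=\min(t,u)$ and $d_i\asymp(n/i)^2$, so that $\ell_n\asymp\sigma\sqrt{s\log p}/n$. The choice $k=\lceil\sqrt n\rceil$ needs no knowledge of $s$ and gives a width of at most order $\sigma n^{-3/4}$. The Moore-Penrose pseudoinverse gives only $\sigma n^{-1/2}$.

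## 4 Conclusion

After a scaling by the row space, regularized pseudoinverses give valid confidence intervals under the spherical model and sparsity condition of BN. The serial dependence and the tails of the data can be left unrestricted. For persistent regressors, regularization shortens the intervals by a power of the sample size and attains the minimax width. We have not determined the optimal width when $p/n$ is smaller than $s\log p$, and we have not given a data-driven choice of $k$.

## A Representation of the regressor matrix

Throughout the appendices, $L=\log p$, $r=\sqrt{n/p}$, and $\mathcal O(d)$ is the orthogonal group.

The matrix $\tilde U=Z'H^{-1/2}/\sqrt p$ has orthonormal columns. Replacing $Z$ by $ZQ$ preserves $H$ and turns $\tilde U$ into $Q'\tilde U$. By Assumption 1, $\tilde U$ is therefore uniform on the Stiefel manifold and independent of $(H,\varepsilon)$.

Draw $O$ uniformly from $\mathcal O(n)$, independently of the data, and let $U=\tilde UO$. Then $U$ is uniform, and $U$, $O$ and $(H,\varepsilon)$ are independent. With $X_0=\sqrt{p/n}\,U'\Sigma^{1/2}$ and $S=U'\Sigma U=\frac npX_0X_0'$, we have
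$$X=\sqrt n\,H^{1/2}OX_0,\qquad XX'/p=H^{1/2}OSO'H^{1/2},\qquad G=X_0'S^{-1}X_0.\tag{9}$$
The eigenvalues of $S$ lie in $[1/\kappa,\kappa]$. The matrices $G$ and $\Theta$ are functions of $U$ alone.

## B Auxiliary lemmas

We use a standard net bound. The norm of a symmetric form on a $d$-dimensional space is at most twice its largest absolute value on a suitable set of at most $9^d$ unit vectors (Vershynin, 2018, Chapter 4).

**Lemma 1 (Concentration)** *Let $x\ge1$, and let $u$ and $O$ be uniform on the unit sphere of $\mathbb R^d$ and on $\mathcal O(d)$. Each bound below holds with probability at least $1-Ce^{-x^2}$, where $C$ is absolute.*

*(a) If $f$ is $\Lambda$-Lipschitz, then $|f(u)-\mathrm Ef|\le C\Lambda x/\sqrt d$.*

*(b) If $0\preceq B\preceq I$, $\operatorname{tr}B=k\ge x^2$, and $a,b$ are fixed vectors, then*
$$\big|\tfrac dk\,a'O'BOb-a'b\big|\le Cx\|a\|\|b\|/\sqrt k.$$

*(c) Let $f$ be $\Lambda$-Lipschitz on $\mathcal O(d)$ for the Frobenius norm. Suppose that $|f(JO)-f(O)|\le\Lambda/\sqrt d$ for all $O$ and some fixed $J\in\mathcal O(d)$ with $\det J=-1$. Then $|f(O)-\mathrm Ef|\le C\Lambda x/\sqrt d$.*

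*Proof.* Part (a), and the same bound for Lipschitz functions on the special orthogonal group, are Theorems 5.1.4 and 5.2.7 of Vershynin (2018).

For (b), the function $f(u)=\sqrt{d/k}\,\|B^{1/2}u\|$ is $\sqrt{d/k}$-Lipschitz with $\mathrm Ef^2=1$. By (a), its variance is at most $C/k$. Hence $|f-1|$, and then $|f^2-1|$, is at most $Cx/\sqrt k$ with the stated probability. Polarization gives the claim.

For (c), write $O=J^iO_+$, where $i\in\{0,1\}$ is a fair coin and $O_+$ is uniform on the special orthogonal group. Then $|f(O)-f(O_+)|\le\Lambda/\sqrt d$, and $f(O_+)$ concentrates. ∎

**Lemma 2 (Row space)** *If $L\le c\sqrt n$, the following hold with probability at least $1-Cp^{-2}$. First, $\|S-I\|\le Cr$. Second, all entries of $X_0'X_0-\Sigma$ are at most $C\sqrt{L/n}$ in absolute value. Third, (4) is feasible and $1/C\le\Omega_{jj}\le C$ for all $j$. Here $C$ depends only on $\kappa$.*

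*Proof.* For a unit vector $a$, the vector $Ua$ is uniform on the sphere. The map $u\mapsto u'\Sigma u$ is $2\kappa$-Lipschitz there and has mean one. Lemma 1(a) with $x=2\sqrt n$ and the net bound give the first claim.

Since $UU'$ is a uniformly rotated projection of rank $n$, Lemma 1(b) applies with $d=p$, $k=n$ and $x=2\sqrt L$. Use it for all pairs among the vectors $\Sigma^{\pm1/2}e_i$. This gives the second claim. For $a_j=X_0\Sigma^{-1}e_j$, it also gives
$$\|X_0'a_j-e_j\|_\infty\le C\sqrt{L/n},\qquad\|a_j\|\le C.$$
As $X_0$ has full row rank, some $\theta$ satisfies $X_0\theta=Sa_j$. Then $G\theta=X_0'a_j$, so $\theta$ is feasible and $\Omega_{jj}\le a_j'Sa_j\le C$. Finally, $1/2\le e_j'G\theta_j\le\sqrt{G_{jj}\Omega_{jj}}$ and $G_{jj}\le C$. ∎

The first part of the next lemma follows the usual analysis of the lasso (Bickel et al., 2009).

**Lemma 3 (Lasso stability)** *Let $\nu\ge1$ and $a\ge0$, and let $q\ge3(1+4\nu^2(a+4\nu)^2)s$ be an integer. Let $\ell(h)=\frac12\|Vh+f\|^2-\zeta'h$, where $\|f\|\le a\lambda\sqrt s$, $\|\zeta\|_\infty\le\lambda/2$, and*
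$$\|u\|/\nu\le\|Vu\|\le\nu\|u\|\quad\text{for all $q$-sparse }u.$$
*For an $s$-sparse $b$, the function $\ell(h)+\lambda\|b+h\|_1$ has a unique minimizer $h$. It is $q/3$-sparse, and $\|h\|\le\nu(2a+4\nu)\lambda\sqrt s$.*

*If $\tilde\ell$ is a second such function, with minimizer $\tilde h$ for the same $b$ and $\lambda$, then*
$$\|h-\tilde h\|\le\nu^2\max\big\{|u'(\nabla\ell-\nabla\tilde\ell)(\tilde h)|:\ \|u\|=1,\ u\text{ is $q$-sparse}\big\}.\tag{10}$$

*Proof.* The criterion is coercive, so a minimizer $h$ exists. Let $\mathcal A$ be the support of $b$. Order the entries of $h$ by absolute value and split them into blocks of length $q$. The norms of the blocks after the first sum to at most $\|h\|_1/\sqrt q$. The norm of the first block, and hence $\|h_{\mathcal A}\|$, is thus at most $\nu\|Vh\|+\nu^2\|h\|_1/\sqrt q$. It follows that
$$\|h_{\mathcal A}\|_1\le\nu\sqrt s\,\|Vh\|+\|h\|_1/4.$$
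Put $e=\|Vh+f\|$. Comparing the criterion at $h$ and at zero gives
$$\tfrac12(e^2-\|f\|^2)\le2\lambda\|h_{\mathcal A}\|_1-\tfrac\lambda2\|h\|_1\le2\nu\lambda\sqrt s\,(e+\|f\|).$$
Therefore $e\le(a+4\nu)\lambda\sqrt s$.

At each nonzero coordinate of $b+h$, the first-order condition shows that the corresponding entry of $V'(Vh+f)$ is at least $\lambda/2$ in absolute value. Any $i\le q$ such coordinates therefore satisfy $i\lambda^2/4\le\nu^2e^2$. So there are at most $4\nu^2(a+4\nu)^2s$ of them, and $h$ is $q/3$-sparse. The bound on $\|h\|$ follows from $\|h\|\le\nu(e+\|f\|)$.

Let $u=h-\tilde h$, which is $q$-sparse. Monotonicity of the subdifferential of the penalty gives $u'(\nabla\ell(h)-\nabla\tilde\ell(\tilde h))\le0$. Thus
$$\|u\|^2/\nu^2\le\|Vu\|^2\le u'(\nabla\tilde\ell-\nabla\ell)(\tilde h).$$
This proves (10), and the case $\tilde\ell=\ell$ gives uniqueness. ∎

## C Proofs

### C.1 Proof of Theorem 1

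Fix $j$ and write $\theta=\theta_j$. Condition on $(H,\varepsilon)$ and on a value of $U$ in the event of Lemma 2. Let
$$\Gamma=X'WX/k,\qquad\xi=X'W\varepsilon/k.$$
In terms of $h=b-\beta$, the criterion (5) equals $\frac12h'\Gamma h-\xi'h+\lambda\|\beta+h\|_1$ plus a constant.

**Step 1: isolating the rotation.** Define
$$B=H(H+\gamma_0I)^{-1},\quad v=BH^{-1/2}\varepsilon/k,\quad T=\sqrt{n/k}\,O'B^{1/2}O,\quad w=\sqrt n\,O'v.$$
Then $\operatorname{tr}B=k$ and $\|v\|=\tau$.

As a function of $XX'/p$, the solution of (3) is homogeneous of degree one and monotone for $\preceq$. By (9), $\lambda_{\min}(S)\gamma_0\le\gamma\le\lambda_{\max}(S)\gamma_0$. Since $H^{1/2}WH^{1/2}=(OSO'+\gamma H^{-1})^{-1}$ and $B=(I+\gamma_0H^{-1})^{-1}$, we obtain
$$X_0'T^2X_0/\lambda_{\max}(S)\preceq\Gamma\preceq X_0'T^2X_0/\lambda_{\min}(S).\tag{11}$$
Consequently, for all $u,\tilde u\in\mathbb R^p$,
$$|u'(\Gamma-X_0'T^2X_0)\tilde u|\le Cr\,\|TX_0u\|\,\|TX_0\tilde u\|.\tag{12}$$

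Put $t=\gamma_0/\gamma$, with $t=1$ if $k=n$, and let
$$E=tOSO'-I,\qquad K=(B^{-1}+E)^{-1},\qquad A=t(I-KE)-I.$$
Then $H^{1/2}WH^{1/2}=tK$ and $KB^{-1}=I-KE$, so that
$$\xi=X_0'\hat w,\qquad\hat w=\sqrt n\,O'(I+A)v.$$
We have $\|K\|\le\kappa^2$ and $|t-1|+\|E\|+\|A\|\le Cr$. Moreover, $(I+A)^{-1}=(I+BE)/t$ has norm at most $C$. Hence $\tau_0=\|\xi\|/\sqrt p=\|S^{1/2}\hat w\|/\sqrt n$ satisfies
$$1/C\le\tau_0/\tau\le C,\qquad|\tau_0/\tau-1|\le Cr.\tag{13}$$

The map $O\mapsto OSO'=I+O(S-I)O'$ is $Cr$-Lipschitz in operator norm. By homogeneity and monotonicity of $\gamma$, so is $t$, and therefore so are $E$, $K$ and $A$. For a fixed vector $a$, the function $f(O)=a'(\hat w-w)=\sqrt n\,a'O'Av$ is thus $Cr\tau\sqrt n\|a\|$-Lipschitz. Its mean is zero, because $f(-O)=-f(O)$.

Choose a unit eigenvector $e$ of $H$ with $|e'v|\le\tau/\sqrt n$, and let $J=I-2ee'$. As $J$ commutes with $H$, replacing $O$ by $JO$ preserves $t$ and $T$ and turns $A$ into $JAJ$. Also $\|Jv-v\|\le2\tau/\sqrt n$. It follows that $|f(JO)-f(O)|\le Cr\tau\|a\|$. Lemma 1(a) and (c) now give, with probability at least $1-Ce^{-x^2}$ for any $x\ge1$,
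$$|a'w|\le Cx\tau\|a\|,\qquad|a'(\hat w-w)|\le Cxr\tau\|a\|.\tag{14}$$

**Step 2: a good event and the penalty.** Let $\nu=8\kappa$, and let $q$ be the smallest integer allowed in Lemma 3 for $a=4\nu^3$. Then $q\le Cs$. Since $q\sqrt{L/n}$ is small, Lemma 2 gives
$$\|u\|/(2\sqrt\kappa)\le\|X_0u\|\le2\sqrt\kappa\,\|u\|\quad\text{for all $q$-sparse }u.\tag{15}$$
Let $z=X_0\theta$. As $\Omega_{jj}=z'S^{-1}z$, we have $1/C\le\|z\|\le C$. Let $Y$ be the matrix $(I-zz'/\|z\|^2)X_0$ with column $j$ deleted, and let
$$\mathcal V=\{X_0u+\phi z:\ u\text{ is $q$-sparse},\ \phi\in\mathbb R\}.$$
With probability at least $1-Cp^{-2}$, the following hold:

1. $\|a\|/2\le\|Ta\|\le2\|a\|$ for all $a\in\mathcal V$.
2. $\|Y'T^2z\|_\infty\le C\sqrt{L/k}$ and $\|Y'w\|_\infty\le C\tau\sqrt L$.
3. $\|X_0'(T^2-I)z\|_\infty\le C\sqrt{L/k}$ and $\|X_0'(\hat w-w)\|_\infty\le Cr\tau\sqrt L$.
4. $\|\xi\|_\infty+|z'w|+|z'\hat w|\le C\tau\sqrt L$.

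For item 1, the set $\mathcal V$ is a union of at most $p^q$ subspaces of dimension at most $q+1$. Apply Lemma 1(b) on their nets, with $x$ a small multiple of $\sqrt k$, and use $sL\le ck$. Items 2–4 follow from Lemma 1(b) and (14) with $x=2\sqrt L$, using $Y'z=0$. These constants depend only on $\kappa$. We work on this event from now on.

By (11), (15) and item 1, the matrix $W^{1/2}X/\sqrt k$ satisfies the condition on $V$ in Lemma 3. Put $\lambda_0=c_1\tau_0\sqrt L$. By (13), if $c_1$ is large, every $\lambda\ge\lambda_0/4$ is at least four times the bounds $C\tau\sqrt L$ in items 2 and 4.

For such $\lambda$, Lemma 3 gives $\|\hat b_\lambda-\beta\|\le4\nu^2\lambda\sqrt s$. Since $\|W^{1/2}X\|^2\le p$,
$$|\hat\tau(\lambda)-\tau_0|\le\|W^{1/2}X(\hat b_\lambda-\beta)\|/k\le C\lambda\sqrt{s/k}.$$
Thus $|c_1\sqrt L\,\hat\tau(\lambda)-\lambda_0|\le\lambda/2$. The inequality defining $\hat\lambda$ therefore holds on $[\lambda_0/4,\lambda_0/2]$ and fails above $2\lambda_0$.

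By (13), $\hat\lambda$ belongs to a set $\mathcal L$ of at most $C$ powers of two that does not depend on $O$. All its elements are of order $\tau\sqrt L$ and, for large $c_1$, exceed four times the bounds just mentioned. Furthermore,
$$1/C\le\hat\tau/\tau\le C,\qquad|\hat\tau/\tau-1|\le C\big(r+\sqrt{sL/k}\big).\tag{16}$$
In Steps 3–5 we fix $\lambda\in\mathcal L$.

**Step 3: the iteration.** Let $h(\delta)=\hat b_\lambda(\beta_j+\delta)-\beta$. Then
$$\Psi_j(\beta_j+\delta)-\beta_j=z'\hat w+(e_j-\Gamma\theta)'h(\delta).\tag{17}$$
For $|\delta|\le4\nu^2\lambda\sqrt s$, apply Lemma 3 to the coordinates other than $j$, with $f=\delta W^{1/2}Xe_j/\sqrt k$. It shows that $h(\delta)$ and $h(\delta)-h(0)$ are $q$-sparse, and
$$\|h(\delta)\|\le C\lambda\sqrt s,\qquad\|h(\delta)-h(0)\|\le C|\delta|.\tag{18}$$

Put $\rho=\sqrt{sL/n}+r$. For $q$-sparse $u$, the constraint in (4) and the identity $\theta'Gu=z'S^{-1}X_0u$ give
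$$|z'X_0u-u_j|\le C\rho\|u\|.\tag{19}$$
Combining (19) with (12) and items 1 and 3, we get
$$|(e_j-\Gamma\theta)'u|\le\pi\|u\|,\qquad\pi=C\big(\rho+\sqrt{sL/k}\big).\tag{20}$$
The number $\pi$ is as small as required when $c$ is small.

Write $e_*=\Psi_j(\beta_j)-\beta_j$, and let $\delta_i$ be the error of the $i$th iterate. By (17), (18) and (20), $|e_*|\le\lambda\sqrt s/2$. Whenever $|\delta_i|\le4\nu^2\lambda\sqrt s$, we also have
$$|\delta_{i+1}-e_*|\le C\pi|\delta_i|,\qquad C\pi\le1/4.$$
The starting value lies in this range, so all iterates do. Using $|\delta_i|\le|e_*|+|\delta_i-e_*|$ and $4^{-\lceil\log n\rceil}\le1/n$, we conclude that
$$|\hat\beta^c_j-\beta_j-e_*|\le C\pi|e_*|+C\lambda\sqrt s/n.\tag{21}$$
As the $j$th entry of $h(0)$ is zero, $e_*=z'\hat w-\theta'\Gamma h(0)$. It remains to bound the last term.

**Step 4: a symmetric comparison problem.** Identify vectors whose $j$th entry is zero with vectors in $\mathbb R^{p-1}$. For such a $q$-sparse $u$, (19) gives $X_0u=Yu+\phi z$ with $|\phi|\le C\rho\|u\|$. By (15) and item 1, $TY$ then satisfies the condition on $V$ in Lemma 3. Define
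$$h^*=\arg\min_h\Big\{\tfrac12\|TYh\|^2-w'Yh+\lambda\|\beta_{-j}+h\|_1\Big\},\qquad F=z'T^2Yh^*.$$
For $q$-sparse $u,\tilde u$ with zero $j$th entry, (12) and items 1, 3 and 4 yield
$$\begin{aligned}
|u'\Gamma\tilde u-u'Y'T^2Y\tilde u|&\le C\rho\|u\|\|\tilde u\|,\\
|\theta'\Gamma u-z'T^2Yu|&\le C\rho\|u\|,\\
|\xi'u-w'Yu|&\le C\rho\lambda\sqrt s\,\|u\|.
\end{aligned}$$
The first and third bounds, with (10), give $\|h(0)-h^*\|\le C\rho\lambda\sqrt s$. The second bound and item 1 then give
$$|\theta'\Gamma h(0)-F|\le C\rho\lambda\sqrt s\le C\tau\big(sL/\sqrt n+r\sqrt{sL}\big).\tag{22}$$

**Step 5: reflection and concentration.** Let $\mathcal G\subset\mathcal O(n)$ be the set on which items 1 and 2 hold. Both $h^*$ and $F$ are well defined on all of $\mathcal G$.

Let $R=I-2zz'/\|z\|^2$, so that $RY=Y$, $Rz=-z$ and $R\mathcal V=\mathcal V$. Replacing $O$ by $OR$ turns $(T,w)$ into $(RTR,Rw)$. It therefore preserves $\mathcal G$ and $h^*$, and
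$$F(OR)=-F(O).$$

Define the pseudometric
$$d(O,\tilde O)=\sqrt{k/n}\,\|T-\tilde T\|+\frac{\|w-\tilde w\|}{\tau\sqrt n}.$$
It is invariant under right multiplication by $R$. It also satisfies $d(O,\tilde O)\le3\|O-\tilde O\|$ and $d(O,JO)\le2/\sqrt n$.

Take $O,\tilde O\in\mathcal G$. For $a,b\in\mathcal V$, item 1 gives $|a'(T^2-\tilde T^2)b|\le4\|T-\tilde T\|\|a\|\|b\|$. By (10) and $sL\le k$,
$$\|h^*-\tilde h^*\|\le C\big(\lambda\sqrt s\,\|T-\tilde T\|+\|w-\tilde w\|\big)\le C\tau\sqrt n\,d(O,\tilde O).$$
Using item 2 and the sparsity of $h^*-\tilde h^*$, we obtain
$$|F(O)-F(\tilde O)|\le C\lambda\sqrt s\,\|T-\tilde T\|+C\sqrt{sL/k}\,\|h^*-\tilde h^*\|\le\Lambda\,d(O,\tilde O),$$
where $\Lambda=C\tau\sqrt{nsL/k}$.

Extend $F$ to $\mathcal O(n)$ by $\bar F(O)=\inf_{\tilde O\in\mathcal G}\{F(\tilde O)+\Lambda d(O,\tilde O)\}$. The function $\frac12(\bar F(O)-\bar F(OR))$ is $\Lambda$-Lipschitz for $d$, has mean zero, and equals $F$ on $\mathcal G$. By Lemma 1(c), outside a further event of probability $Ce^{-x^2}$,
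$$|F|\le Cx\tau\sqrt{sL/k}.\tag{23}$$
A union bound makes this hold for all $\lambda\in\mathcal L$, and hence for $\hat\lambda$.

**Step 6: the normal term.** The vector $w$ is uniform on the sphere of radius $\tau\sqrt n$. Let $\chi^2$ be an independent chi-squared variable with $n$ degrees of freedom, and put $g=\chi w/(\tau\sqrt n)$. Given $(H,\varepsilon,U)$, the vector $g$ is standard normal. By (9),
$$N=\Theta X_0'S^{-1/2}g\sim\mathcal N(0,\Omega).$$
With probability at least $1-Ce^{-x^2}$,
$$|N_j|\le Cx,\qquad|z'g-N_j|\le Cxr,\qquad|\sqrt n/\chi-1|\le Cx/\sqrt n.$$
Together with (14), this gives $|z'\hat w/\tau-N_j|\le C(xr+x^2/\sqrt n)\le C\eta$, since $x^2\le2L$.

Adding (22) and (23) yields $|e_*/\tau-N_j|\le C\eta$, and in particular $|e_*|\le Cx\tau$. As $x\pi\le C\eta$, (21) gives $|(\hat\beta_j^c-\beta_j)/\tau-N_j|\le C\eta$. By (16), $\tau$ can be replaced by $\hat\tau$ at a further cost of $C\eta$. Since $p^{-2}\le e^{-x^2}$, the excluded events have total probability at most $Ce^{-x^2}$. ∎

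### C.2 Proof of Theorem 2

Steps 1 and 2 above use only $r\le1$. For $k=n$ we have $\Gamma=G$, so (4) directly gives (20) with $\pi=C\sqrt{sL/n}$, for every $p>n$. The iterates therefore stay in the range of Step 3. By (17) and (18),
$$|\hat\beta_j^c-\beta_j-z'\hat w|\le C\tau sL/\sqrt n.$$
Here $\hat w=S^{-1}w$. Hence $z'\hat w=\tau\tilde N_j\sqrt n/\chi$, with $\tilde N=\Theta X_0'S^{-1}g$. The covariance of $\tilde N$ is $\tilde\Omega$, because $X_0\Sigma^{-1}X_0'=\frac pnI$.

With probability at least $1-C/p$, we have $\|\tilde N\|_\infty\le C\sqrt L$ and $|\sqrt n/\chi-1|\le C\sqrt{L/n}$. A union bound over $j$ gives the bound on $\tilde\Delta$. The rest of (a) follows from (16) and the identities $\tilde\Omega_{jj}=z'S^{-2}z$ and $\Omega_{jj}=z'S^{-1}z$.

For (b), note that $\tau^2=\varepsilon'H^{-1}\varepsilon/n^2$. Given $H$, the quadratic form has mean $\sigma^2\operatorname{tr}H^{-1}$ and variance $O(\sigma^4\|H^{-1}\|\operatorname{tr}H^{-1})$. Thus
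$$\tau^2=(1+o_p(1))\,\sigma^2\operatorname{tr}(H^{-1})/n^2.$$
By (9), $m_j=H^{-1/2}OS^{-1}z/\sqrt n$. Lemma 1(b) with $B=H^{-1}/\|H^{-1}\|$ gives
$$m_j'm_j=(1+o_p(1))\,\tilde\Omega_{jj}\operatorname{tr}(H^{-1})/n^2.$$
The two displays prove (b). ∎

### C.3 Proof of Proposition 1

The matrix $XX'-ZZ'$ has norm $O_p(n)$, and $\|ZZ'/p-I\|\to0$ in probability. For any $\gamma\ge0$, the matrix $W$ is therefore a multiple of $I+o_p(1)$ in operator norm.

Let $x_i$ denote the columns of $X$. Then $m_1=Wx_1/(x_1'Wx_1)$. The law of large numbers gives $m_1'x_2\to1/2$ and $\sqrt n\|m_1\|\to1$.

By Gaussian and chi-squared tail bounds, $\|X'y/n\|_\infty\le(3+o(1))\sqrt{L/n}$ with probability tending to one. On this event the lasso is zero. The corrected estimate of $\beta_1=0$ is then $m_1'y$, and
$$m_1'y/\|m_1\|=(\tfrac12+o_p(1))\sqrt L+O_p(1),$$
which diverges. ∎

### C.4 Proof of Theorem 3

Write $\lambda_i=\lambda_i(H)$ and $\omega_i=\lambda_i/(\lambda_i+\gamma_0)$. The $\omega_i$ lie in $[0,1]$ and sum to $k$. Hence
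$$\gamma_0k=\sum_i\lambda_i(1-\omega_i)\ge\sum_{i>k}\lambda_i.$$
The result follows from
$$\mathrm E[\tau^2\mid H]\le\frac{\sigma^2}{k^2}\sum_i\frac{\lambda_i}{(\lambda_i+\gamma_0)^2}\le\frac{\sigma^2}{\gamma_0k}.\qquad∎$$

### C.5 Proof of Theorem 4

Let $\mathcal I(l)=\sum_{i>l}d_i$. For $4l\le n$,
$$\mathcal I(l)-\mathcal I(2l)\le ld_l\le D^2ld_{4l}\le D^2\mathcal I(2l).$$
Thus $\mathcal I(l)\asymp\mathcal I(sL)$ whenever $l\asymp sL$.

**Upper bound.** In Theorem 1, choose first $x$ and then $C_\alpha$ as large constants. The coverage error is then eventually below $\alpha/2$, and the length is at most $C\tau$ with probability at least $1-\alpha/3$.

Since $p/n\to\infty$, we have $H=H_0^{1/2}(\Xi\Xi'/p)H_0^{1/2}\succeq H_0/2$ with probability tending to one. Theorem 3 and Markov's inequality then give $\tau^2\le C\sigma^2/\mathcal I(k)$ with probability at least $1-\alpha/3$. This proves (a).

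**Lower bound.** We use a second moment argument, as in Verzelen (2012) and Reeves et al. (2019), to hide a sparse signal as additional noise. The assumptions imply $s\le p^{1/3}$ for large $n$. Let $s'=s-1$ and
$$C_D=1+\log(1+D^2)+\log_2D,\qquad l=\lfloor s'L/(6C_D)\rfloor,\qquad\gamma=\mathcal I(l)/l.$$
Then $d_l\le Dd_{2l}\le D\gamma$. Repeated doubling gives $d_i\le D(l/i)^{\log_2D}d_l$ for $i\le l$. Since $\sum_{i\le l}\log(l/i)\le l$ and $\sum_{i>l}d_i/\gamma=l$,
$$\sum_i\log(1+d_i/\gamma)\le C_Dl\le s'L/6.\tag{24}$$

After rotating the observations, we may take $H_0$ diagonal. Then $y_i=\sqrt{d_i}\,g_i'\beta+\varepsilon_i$, with observed standard normal vectors $g_i$.

Let $P_{b,\mathcal A}$ be the law of the data when $\beta_1=b$, the entries of $\beta$ on $\mathcal A\subset\{2,\dots,p\}$ equal $\sigma/\sqrt{\gamma s'}$, and the rest are zero. Let $P_b$ be its average over all $\mathcal A$ of size $s'$. Let $\bar P_b$ be the law under which the variables
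$$\tilde y_i=\frac{y_i-\sqrt{d_i}\,g_{i1}b}{\sigma\sqrt{1+d_i/\gamma}}$$
are independent standard normal and independent of all regressors.

Under $P_{b,\mathcal A}$, the variable $\tilde y_i$ is standard normal and depends on $g_i$ only through $u_i=\sum_{m\in\mathcal A}g_{im}/\sqrt{s'}$. Their correlation is $\sqrt{\omega_i}$, where $\omega_i=d_i/(d_i+\gamma)$. By Mehler's formula, the likelihood ratio of observation $i$ against $\bar P_b$ is
$$\sum_{m\ge0}\omega_i^{m/2}\,\mathrm h_m(\tilde y_i)\,\mathrm h_m(u_i),$$
where the $\mathrm h_m$ are the orthonormal Hermite polynomials.

For two sets with overlap $o=|\mathcal A\cap\tilde{\mathcal A}|/s'$, the inner product of the full likelihood ratios is therefore $\prod_i(1-\omega_io)^{-1}$. By convexity of $o\mapsto-\log(1-\omega_io)$ and (24),
$$\prod_i(1-\omega_io)^{-1}\le\prod_i(1+d_i/\gamma)^{o}\le p^{|\mathcal A\cap\tilde{\mathcal A}|/6}.$$
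The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Hence, uniformly in $b$,
$$1+\chi^2(P_b,\bar P_b)\le\Big(1+\frac{s'p^{1/6}}{p-1}\Big)^{s'}\to1.$$

The Kullback-Leibler divergence between $\bar P_b$ and $\bar P_0$ is
$$\frac{b^2}{2\sigma^2}\sum_i\frac{\gamma d_i}{\gamma+d_i}\le\frac{b^2\,\mathcal I(l)}{\sigma^2}.$$
Take $b=\sigma/(6\sqrt{\mathcal I(l)})$. By Pinsker's inequality and the chi-squared bound, the total variation distance between $P_b$ and $P_0$ is at most $1/8+o(1)$.

An interval that achieves a width below $b$ contains $b$ with probability at most $2\alpha$ under $P_0$, and at least $1-\alpha$ under $P_b$. The distance would then be at least $1-3\alpha>1/4$, a contradiction. Since $b\asymp\ell_n$, this proves (b). ∎
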